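# Inference Beyond the Root-N Rate for High-dimensional Partially Linear Models with Unknown Error Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies confidence intervals for one coefficient of a high-dimensional partially linear model whose error distribution $F$ is unknown. The debiased rank Lasso of Yang, Zhao and Li (2026) is root-$N$ normal with the Wilcoxon variance when the sparsity $q$ is below $N^{1/3}$. We construct an estimator that is asymptotically normal for every continuous $F$. It allows $q\log p$ up to $\sqrt N$, apart from a logarithmic factor, and needs no sparsity of the precision matrix. Its variance attains the Fisher information bound. If the error density behaves like $y^{\gamma-1}$ at an endpoint, with $1\le\gamma<2$, and the baseline function has smoothness $\alpha\ge1$, the same estimator has standard error at most
$$N^{-1/\gamma}\{q\log p+N^{1/(\alpha\gamma+1)}\}^{1/\gamma-1/2},$$
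up to logarithmic factors. This is polynomially smaller than $N^{-1/2}$. We prove a lower bound that matches it up to logarithmic factors, even when $F$ is known. For exponential errors, a twice differentiable baseline and $q\le N^{1/3}$, the optimal exponent is $5/6$. We also give simultaneous intervals.

**Keywords:** Adaptive inference, data splitting, heavy-tailed error, minimax rate, nonregular regression

## 1. Introduction

Confidence intervals in sparse regression are usually obtained by debiasing a penalized estimator (Zhang and Zhang, 2014; van de Geer et al., 2014; Javanmard and Montanari, 2014). Versions for heavy-tailed errors use composite quantile loss (Zhao et al., 2014), convoluted rank loss (Cai et al., 2025) or self-normalization (Voltarelli and Oliveira, 2026). All of them give intervals of length of order $N^{-1/2}$.

We observe $N$ independent copies of $(Y,\mathbf x,Z)$ from the partially linear model
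$$Y=\mathbf x^{\mathrm T}\boldsymbol\beta_0+g_0(Z)+\epsilon,\tag{1}$$
where $\boldsymbol\beta_0\in\mathbb R^p$ has at most $q$ nonzero entries, $Z$ is univariate and $\epsilon\sim F$. Write $\mathbf m(z)=E(\mathbf x\mid Z=z)$, $\widetilde{\mathbf x}=\mathbf x-\mathbf m(Z)$, $\boldsymbol\Sigma=E(\widetilde{\mathbf x}\widetilde{\mathbf x}^{\mathrm T})$ and $\boldsymbol\Theta=\boldsymbol\Sigma^{-1}$. Zhu et al. (2019) developed least squares inference for (1).

Our starting point is Theorem 5 of Yang, Zhao and Li (2026), hereafter YZL. It shows that a debiased rank Lasso is root-$N$ normal with variance $\Theta_{kk}/\{12(\int f^2)^2\}$, where $f$ is the error density. Its conditions imply $q\log(p\vee N)=o(N^{1/3})$. They also require an accurate estimator of $\boldsymbol\Theta$ and estimators of $E(Y\mid Z)$ and $\mathbf m$ with error $o(N^{-1/4})$.

Our first aim is to obtain the same normal approximation with a standard error that adapts to $F$. When the Fisher information $I(F)$ is finite, we reduce the variance to $\Theta_{kk}/I(F)$. The main gain arises for errors such as the exponential, uniform and Pareto, which have $I(F)=\infty$. There we improve the rate itself, without being told that the density has an irregular point.

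Our second aim is to show that the improved rate is optimal up to logarithmic factors. Unlike in the regular case, it depends on both the sparsity of $\boldsymbol\beta_0$ and the smoothness of $g_0$.

In fixed dimension, adaptation to a finite $I(F)$ is classical (Bickel, 1982; Cuzick, 1992). Parametric regression with irregular errors has rate $N^{-1/\gamma}$ and non-normal limits (Smith, 1994; Chernozhukov and Hong, 2004). Kao et al. (2024) adapt to such rates in a location model, and Yi and Neykov (2024) study high-dimensional estimation with uniform errors. Jirak et al. (2014) estimate a regression curve under one-sided errors.

The closest result to our rate is that of Reiß and Selk (2017). They estimate linear functionals of a boundary curve at rate $N^{-(2\alpha+1)/(2\alpha+2)}$, which is our rate for $\gamma=1$ and small $q$. Their model has no linear part, and its errors are known to be one-sided. We are not aware of earlier intervals shorter in order than $N^{-1/2}$ for the high-dimensional model (1).

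Section 2 constructs an initial fit and gives its rate. Section 3 contains the main theorem, the lower bound and the simultaneous intervals. Section 4 gives examples, and Section 5 discusses limitations. Proofs are in the Appendix.

## 2. Certified Scores for Partially Linear Models

Suppose that a fit $(\bar{\boldsymbol\beta},\bar g)$ predicts the regression function to within $\delta$, and let $\widehat\epsilon=Y-\mathbf x^{\mathrm T}\bar{\boldsymbol\beta}-\bar g(Z)$. If a bounded score $\psi$ satisfies $E\psi(\epsilon+t)=t$ for $|t|\le\delta$, then
$$Y^*=\mathbf x^{\mathrm T}\bar{\boldsymbol\beta}+\bar g(Z)+\psi(\widehat\epsilon)\tag{2}$$
has the regression function of (1), with noise variance about $E\psi(\epsilon)^2$. For irregular errors this variance can be made small when $\delta$ is small. A better fit thus permits a better score, which gives a better fit. We iterate, checking the linearity of each score by shifting the observed residuals.

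Responses of the form (2) are the pseudo-data of robust smoothing (Oh et al., 2007). Linearity over a window is related to higher-order orthogonality (Mackey et al., 2018; Bonhomme et al., 2024). Measuring information at a finite resolution is in the spirit of Gupta et al. (2022).

### 2.1 Data-Splitting Algorithm

The inputs are the sparsity bound $q$ and a smoothness index $\alpha>1/2$. Put
$$L=\lceil\log N\rceil,\quad \ell=\log(p\vee N),\quad n=\lceil N/L^2\rceil,\quad J=\lfloor N/L^5\rfloor,\quad\omega_{\min}=LJ^{-\alpha}.$$
Reserve $3\lceil\log_2(N^2/\omega_{\min})\rceil+2=O(L)$ disjoint batches of size $n$. The remaining $N_1=N\{1-o(1)\}$ observations form the main sample. We write $\mathbb P_n$ for an average over a batch. Let $\mathcal P_d$ be the space of piecewise polynomials of degree less than $\alpha$ on $\lceil d\rceil$ equal cells of $[0,1]$.

**Weights.** For a subsample $\mathcal I$ and $j\le p$, let $\mathbf u_j=(u_{ij})_{i\in\mathcal I}$ minimize $\|\mathbf u\|_2$ subject to
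$$\Big\|\frac1{|\mathcal I|}\sum_i u_i\mathbf x_i-\mathbf e_j\Big\|_\infty\le L^2\sqrt{\frac\ell N},\qquad\|\mathbf u\|_\infty\le L,\qquad\sum_i u_i\pi(Z_i)=0\ \text{ for all }\pi\in\mathcal P_J.\tag{3}$$
These are balancing weights as in Javanmard and Montanari (2014) and Athey et al. (2018), with an added constraint that removes $g_0$. Given a fit and a score, define
$$\widehat\beta_j=\bar\beta_j+\frac1{|\mathcal I|}\sum_{i\in\mathcal I}u_{ij}\{\bar g(Z_i)+\psi(\widehat\epsilon_i)\}.\tag{4}$$

**Scores.** A *level* $\omega\in[\omega_{\min},N^2]$ is a target standard error. With it we associate
$$d=q\ell+\omega^{-2/(2\alpha+1)},\qquad\delta=L^3\omega\sqrt d,\qquad T=L^7\delta,\qquad\Lambda=\frac{N\omega}{L^4\sqrt d}.$$
Let $\mathcal F(\omega)$ consist of the functions $\psi\in C^L(\mathbb R)$ for which there are a scale $h\in[T,N^3]$ and a center $|\mu|\le N^5$ such that
$$\|\psi^{(j)}\|_\infty\le\Lambda h^{-j}\quad(0\le j\le L),\qquad\psi'=0\ \text{ outside }[\mu-L^2h,\mu+L^2h].$$
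A batch *certifies* $\psi$ at level $\omega$ if $\psi\in\mathcal F(\omega)$ and
$$\sup_{|t|\le T}|\mathbb P_n\psi(\widehat\epsilon+t)-t|\le L^4\omega,\qquad\sup_{|t|\le T}\mathbb P_n\psi(\widehat\epsilon+t)^2\le LN\omega^2.\tag{5}$$

**Iteration.** Start with $\bar{\boldsymbol\beta}=\mathbf 0$, $\bar g=0$ and $\omega=N^2$. Repeat the following steps.

1. Stop if $\omega<2\omega_{\min}$, or if a fresh batch certifies no score at level $\omega$. Otherwise choose a certified $\psi$.
2. Compute (4) for all $j$ on a second fresh batch. Keep the $q$ entries of largest magnitude and set the others to zero, giving $\bar{\boldsymbol\beta}'$.
3. On a third fresh batch, let $\bar g'$ be the least squares fit of $Y^*-\mathbf x^{\mathrm T}\bar{\boldsymbol\beta}'$ in $\mathcal P_d$. Here $Y^*$ is computed from the old fit.
4. Replace $(\bar{\boldsymbol\beta},\bar g,\omega)$ by $(\bar{\boldsymbol\beta}',\bar g',\omega/2)$.

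Let $\omega_*$ be the level at termination. All choices are made measurably, and an undefined quantity is set to zero.

### 2.2 Rates of Convergence

We impose the following conditions, in which $\sigma\ge1$ is a constant.

(C1) $Z$ has a density on $[0,1]$ between $1/\sigma$ and $\sigma$. The Hölder norm of order $\alpha$ of $g_0$ is at most $\sigma$.

(C2) Given $Z$, each $\mathbf v^{\mathrm T}\widetilde{\mathbf x}$ is sub-Gaussian with parameter $\sigma\|\mathbf v\|_2$. Also $\lambda_{\min}(\boldsymbol\Sigma)\ge1/\sigma$.

(C3) $\|\mathbf m(z)\|_\infty\le\sigma$, and $|\mathbf v^{\mathrm T}\{\mathbf m(z)-\mathbf m(z')\}|\le\sigma(\|\mathbf v\|_2+\|\mathbf v\|_1|z-z'|^{1/2})$ for all $\mathbf v,z,z'$.

(C4) $\epsilon$ is independent of $(\mathbf x,Z)$.

(C5) $\|\boldsymbol\beta_0\|_0\le q$, $\|\boldsymbol\beta_0\|_\infty\le N$, $1\le q\le p$ and $q\ell\le\sqrt N/L^{20}$.

Condition (C3) holds if the components of $\mathbf m$ are uniformly bounded and Hölder of order $1/2$. It also holds without any smoothness if $\|\mathbf m(z)\|_2$ is bounded. Up to the logarithmic factor, the sparsity range in (C5) is the largest that permits root-$N$ intervals with unknown $\boldsymbol\Sigma$, even for Gaussian errors (Cai and Guo, 2017).

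We say that $F$ has an *edge of order* $\gamma\in[1,2)$ at a finite endpoint $\mu$ of its support if, on a one-sided neighborhood of $\mu$, it has density $|y-\mu|^{\gamma-1}A(y)$ with $A\in C^2$ and $A(\mu)>0$. Put
$$d_*=q\ell+N^{1/(\alpha\gamma+1)},\qquad\rho_N=N^{-1/\gamma}d_*^{1/\gamma-1/2}=N^{-1/2}(d_*/N)^{1/\gamma-1/2}.$$

For a given fit, write $\boldsymbol\Delta=\boldsymbol\beta_0-\bar{\boldsymbol\beta}$, $r=g_0+\mathbf m^{\mathrm T}\boldsymbol\Delta-\bar g$ and $\kappa=Er(Z)$. The fit is *$\omega$-accurate* if
$$\|\bar{\boldsymbol\beta}\|_0\le q,\qquad\|\boldsymbol\Delta\|_\infty\le L^2\omega\sqrt\ell,\qquad\sup r-\inf r\le\delta/2.$$
The offset $\kappa$ need not be small, because the location of $F$ is unspecified. Since $\delta$ increases with $\omega$, accuracy at one level implies accuracy at every larger level.

Throughout, $N$ is large. Constants depend only on $(\alpha,\sigma)$, except in statements about a fixed $F$. "With high probability" means with probability $1-O(1/N)$, conditionally on the batches already used.

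**Lemma 1.** *Under (C1)–(C5), let $|\mathcal I|\ge n$. With high probability, (3) is feasible for all $j$, and $c\le\|\mathbf u_j\|_2^2/|\mathcal I|\le\Theta_{jj}+o(1)$ uniformly in $j$.*

The next lemma turns the check (5) on residuals into a sharper statement about the true errors. It uses no property of $F$.

**Lemma 2.** *Under (C1)–(C5), suppose the fit is $\omega_0$-accurate. With high probability, the following holds for every level $\omega\ge\omega_0$ and every $\psi$ that a fresh batch certifies at that level. There is a number $a$ with $|a|\le CL^4\omega$ such that, for $|t|\le\delta$,*
$$|E\psi(\epsilon+\kappa+t)-t-a|\le C\omega/L,\qquad\operatorname{var}\psi(\epsilon+\kappa+t)\le CLN\omega^2.$$
*If also $\mathbb P_n\psi(\widehat\epsilon)^2=N\omega^2$, this variance equals $N\omega^2\{1+O(L^{-4}+L^{-1}d^{-1/2})\}$.*

**Theorem 3.** *Under (C1)–(C5), the final fit is $\omega_*$-accurate with probability $1-O(L/N)$, uniformly in $F$. For every fixed $F$, $\omega_*=o_p(N^{-1/2})$. If $F$ has an edge of order $\gamma$ and $\alpha^2\gamma>1/2$, then $\operatorname{pr}(\omega_*\le L^{12}\rho_N)\to1$.*

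## 3. Adaptive Statistical Inference

Using the final fit and one more batch, put $\omega(\psi)=\{\mathbb P_n\psi(\widehat\epsilon)^2/N\}^{1/2}$. Call $\psi$ a *candidate* if $\omega_*\le\omega(\psi)\le N^2$ and this batch certifies $\psi$ at level $\omega(\psi)$. Let $\mathcal E$ be the event that a candidate exists.

On $\mathcal E$, choose a candidate whose level $\widehat\omega$ is within a factor $1+1/L$ of the infimum. With this score, compute $\widehat\beta_k$ from (4) on the main sample, and set
$$\widehat\sigma_k=\sqrt N\,\widehat\omega\,\|\mathbf u_k\|_2/N_1.$$
The interval at level $1-\tau$ is $\widehat\beta_k\pm\Phi^{-1}(1-\tau/2)\widehat\sigma_k$ on $\mathcal E$, and the real line otherwise.

### 3.1 Inference for Individual Coefficients

Define the Fisher information of a continuous $F$ by
$$1/I(F)=\inf\{E\psi(\epsilon)^2:\psi\in C_c^\infty(\mathbb R),\ E\psi'(\epsilon)=1\}.$$
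It equals $\int f'^2/f$ if $F$ has an absolutely continuous density, and is infinite otherwise (Huber, 1981, Chapter 4). The following is our main result.

**Theorem 4.** *Assume (C1)–(C5).*

*(i) Uniformly over all error distributions $F$ and all $k$,*
$$\sup_t\Big|\operatorname{pr}\Big(\mathcal E,\ \frac{\widehat\beta_k-\beta_{0,k}}{\widehat\sigma_k}\le t\Big)-\operatorname{pr}(\mathcal E)\Phi(t)\Big|\le\frac CL.$$

*(ii) For every fixed continuous $F$, we have $\operatorname{pr}(\mathcal E)\to1$,*
$$\frac{\widehat\beta_k-\beta_{0,k}}{\widehat\sigma_k}\xrightarrow{d}\mathcal N(0,1),\qquad\text{and}\qquad N\widehat\sigma_k^2\le\frac{\Theta_{kk}}{I(F)}+o_p(1).$$

*(iii) If in addition $F$ has an edge of order $\gamma$ and $\alpha^2\gamma>1/2$, then $\operatorname{pr}(\widehat\sigma_k\le L^{13}\rho_N)\to1$.*

Part (i) gives coverage at least $1-\tau-O(1/L)$ even if $F$ changes with $N$. The inequality $\alpha^2\gamma>1/2$ is automatic when $\alpha\ge1$.

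**Remark 5.** If $I(F)<\infty$, then $\int f^2=-\int(F-1/2)f'\le\{I(F)/12\}^{1/2}$, with equality only for logistic laws. So the variance in (ii) never exceeds that of YZL. We use no moments of $\epsilon$, no smoothness of the density of error differences, and no estimator of $\boldsymbol\Theta$. The two sets of assumptions are not nested, however. YZL allow generic nonparametric estimators and a slowly vanishing $\lambda_{\min}(\boldsymbol\Sigma)$, and their sub-Gaussian condition is unconditional.

The lower bound requires that $F$ have no irregularity stronger than its edges.

(C6) The support of $F$ is an interval with at least one finite endpoint, and each finite endpoint is an edge of order $\gamma$. Moreover, $F$ has a density $f$ such that $\sqrt f$ is locally absolutely continuous inside the support, with derivative square integrable away from the finite endpoints.

**Theorem 6.** *Let $F$ be known and satisfy (C6). Let $Z$ be uniform on $[0,1]$ and $\mathbf x\sim\mathcal N(\mathbf 0,\mathbf I_p)$, with $Z,\mathbf x,\epsilon$ independent. Consider all $g_0$ allowed by (C1) and all $\boldsymbol\beta_0$ with $\|\boldsymbol\beta_0\|_0\le q$ and $\|\boldsymbol\beta_0\|_\infty\le1$, where $1\le q\le p\wedge N$. Put*
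$$\underline\rho_N=N^{-1/\gamma}\{q+N^{1/(\alpha\gamma+1)}\}^{1/\gamma-1/2}.$$
*For each $\varepsilon>0$ there is $c>0$ such that, for large $N$,*
$$\inf_{\check\beta}\sup_{\boldsymbol\beta_0,g_0}\operatorname{pr}(|\check\beta-\beta_{0,k}|\ge c\underline\rho_N)\ge1/2-\varepsilon.$$
*Any interval with coverage at least $1-\tau$ throughout this model has, at some parameter value, length at least $c\underline\rho_N$ with probability at least $1-2\tau-\varepsilon$.*

Since $\rho_N\le\sqrt\ell\,\underline\rho_N$, Theorems 4 and 6 determine the minimax length up to a factor $L^{13}\sqrt\ell$.

### 3.2 Simultaneous Inference

For $\mathcal G\subseteq\{1,\dots,p\}$, let $c_{\mathcal G}(\tau)$ be the conditional $(1-\tau)$-quantile of $\max_{k\in\mathcal G}|\sum_iu_{ik}\zeta_i|/\|\mathbf u_k\|_2$, where the $\zeta_i$ are independent standard normal multipliers.

**Theorem 7.** *Assume (C1)–(C5), let $F$ be fixed and continuous, and let $\log|\mathcal G|=O(\log N)$. Then*
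$$\sup_{\tau\in(0,1)}\Big|\operatorname{pr}\Big\{\max_{k\in\mathcal G}|\widehat\beta_k-\beta_{0,k}|/\widehat\sigma_k>c_{\mathcal G}(\tau)\Big\}-\tau\Big|\to0.$$

## 4. Examples

The table compares the variance factors for three error laws used in the simulations of YZL.

| Error | Wilcoxon factor | $1/I(F)$ | Ratio |
|---|---|---|---|
| Standard normal | $\pi/3$ | $1$ | 1.05 |
| Standard Cauchy | $\pi^2/3$ | $2$ | 1.64 |
| Standard log-normal | $\pi/(3\sqrt e)$ | $1/(2e^2)$ | 9.39 |

Exponential, uniform and Pareto errors satisfy (C6) with $\gamma=1$, whatever the Pareto tail index. Up to logarithmic factors, the optimal length is
$$\sqrt q/N+N^{-(2\alpha+1)/(2\alpha+2)}.$$
This is $N^{-3/4}$ for Lipschitz $g_0$. For $\alpha=2$ it is $N^{-5/6}$ throughout the sparsity range of YZL.

The gain in rate also occurs within the error conditions of YZL. A centered gamma law of shape $7/4$ satisfies them, because its density has a square integrable derivative. With $\alpha=2$ and $q\le N^{2/9}$, their interval has length of order $N^{-1/2}$, whereas the optimal exponent is $5/9$.

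## 5. Discussion

We have shown that one procedure gives normal inference for every continuous error law, attains the Fisher bound, and reaches the optimal exponent for errors satisfying (C6).

The results are asymptotic. The logarithmic factors are large and have not been optimized, and we make no claim about finite sample performance or the cost of searching for scores. The procedure does not use $F$, but it takes $q$ and $\alpha$ as inputs, so it is not tuning-free. Adaptation to these inputs, the exact logarithmic factors, and optimal rates for unbounded error densities remain open here.

## Appendix A. Technical Details

By (C5) and $\omega\ge\omega_{\min}$, every level satisfies $q\ell\le d\le N^{1-c}$ and $d^{-\alpha}\le\omega\sqrt d$. Call a quantity *negligible* if it is smaller than every power of $1/N$.

For an $\omega$-accurate fit, $\boldsymbol\Delta$ is $2q$-sparse, so $\|\boldsymbol\Delta\|_2\le\sqrt2\,\delta/L$. Hence, by (C2), a fresh residual satisfies
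$$\widehat\epsilon=\epsilon+\kappa+\eta,\qquad\eta=\widetilde{\mathbf x}^{\mathrm T}\boldsymbol\Delta+r(Z)-\kappa,\qquad E\eta=0,\qquad\operatorname{pr}(|\eta|>\delta)\le2e^{-cL^2}.\tag{6}$$
Here $\eta$ is independent of $\epsilon$. Put $\eta'=\eta\,1(|\eta|\le\delta)$. By Cauchy–Schwarz, $|E\eta'|/\delta$ is negligible.

### A.1 Proof of Lemma 1

Write $n_1=|\mathcal I|$ and consider $d'\le J$ equal cells. On each cell, use the monomials of degree less than $\alpha$ in the coordinate rescaled to $[0,1]$. Since $n_1/d'\ge L^3$, Bernstein's inequality and (C1) give the following with high probability.

(G) In every cell, the number of points and all eigenvalues of the Gram matrix are of order $n_1/d'$.

Take $d'=J$, and let $\boldsymbol\Pi$ be the orthogonal projection onto $\{(\pi(Z_i))_i:\pi\in\mathcal P_J\}$. It is block diagonal with blocks of bounded rank. By (G), its entries are $O(J/n_1)=o(1)$ and its absolute row sums are bounded.

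Let $\boldsymbol\theta_j$ be the $j$th column of $\boldsymbol\Theta$. Obtain $V_i$ by clipping $\boldsymbol\theta_j^{\mathrm T}\widetilde{\mathbf x}_i$ at $\pm L^{2/3}$ and subtracting the conditional mean given $Z_i$. Then $V_i$ is conditionally centered and sub-Gaussian, and $E(V_i-\boldsymbol\theta_j^{\mathrm T}\widetilde{\mathbf x}_i)^2$ is negligible. Set
$$V_i'=V_i/(1-\Pi_{ii}),\qquad\mathbf u=(\mathbf I-\boldsymbol\Pi)\mathbf V'.$$
The last two constraints in (3) hold. For each coordinate $l$,
$$\sum_iu_iX_{il}=\sum_iV_i\widetilde X_{il}-\sum_{i\ne i'}\Pi_{ii'}V_i'\widetilde X_{i'l}+\mathbf V'^{\mathrm T}(\mathbf I-\boldsymbol\Pi)(m_l(Z_i))_i.$$

The first sum has independent sub-exponential terms, whose mean is $1(l=j)$ up to a negligible error.

Given the $Z_i$, the second sum splits into independent centered contributions from the cells. With its diagonal restored, each contribution is a bounded number of products of sub-Gaussian linear forms. The diagonal weights have bounded sum within a cell. So each contribution has bounded sub-exponential norm.

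The third term is conditionally sub-Gaussian with parameter $C\sqrt{n_1}$, since $m_l$ is bounded.

Bernstein's inequality and a union bound over $(j,l)$ bound the first norm in (3) by $C\sqrt{\ell/n_1}\le CL\sqrt{\ell/N}$. Thus $\mathbf u$ is feasible, and
$$\|\mathbf u\|_2^2\le\{1+o(1)\}\sum_iV_i^2=n_1\{\Theta_{jj}+o(1)\}$$
uniformly in $j$. Finally, any feasible vector has $n_1^{-1}\sum_iu_iX_{ij}\ge1/2$, while $\max_jn_1^{-1}\sum_iX_{ij}^2\le C$ with high probability. Cauchy–Schwarz gives the lower bound. ∎

### A.2 Proof of Lemma 2

*Step 1: uniform deviations.* For $\psi\in\mathcal F(\omega)$ and $|t|\le T$, we can write $\psi(y+t)/\Lambda=\varphi\{(y-\mu)/h\}$, with $|\mu|\le2N^5$ and $N^{-\alpha}\le h\le N^3$. The derivatives of $\varphi$ of orders $0,\dots,L$ are bounded by one, and $\varphi'$ vanishes outside $[-L^2,L^2]$.

On each of $2L^2$ unit intervals, approximate $\varphi$ by its Taylor polynomial of degree $L-1$, rounding the derivatives to multiples of $1/N$. Round $\mu$ and $h$ to multiples of $N^{-\alpha-2}$. This gives one $C/N$-net in supremum norm, valid for all levels, of log-cardinality $O(L^4)$.

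Apply Bernstein's inequality to the net elements and their squares, using $L^4/n\le L^6/N$. With high probability, all $\phi=\psi(\widehat\epsilon+t)$ as above satisfy
$$\big|(\mathbb P_n\phi^2)^{1/2}-(E\phi^2)^{1/2}\big|\le\frac{C\sqrt N\omega}{L\sqrt d},\qquad|\mathbb P_n\phi-E\phi|\le CL^3\{(E\phi^2/N)^{1/2}+\omega\}.\tag{7}$$

*Step 2: deconvolution.* Suppose $G\in C^L(\mathbb R)$ satisfies
$$\sup_{|t|\le T}|EG(t+\eta')|\le b,\qquad(2T)^L\|G^{(L)}\|_\infty/L!\le b/L^5.$$
We claim that
$$|G(0)|\le Cb,\qquad\sup_{|t|\le\delta}|G(t)-G(0)|\le Cb/L^5.\tag{8}$$
Let $Q$ be the Taylor polynomial of $G$ at zero of degree $L-1$. Then $|G-Q|\le b/L^5$ on $[-2T,2T]$. Put $M=\sup_{[-T,T]}|Q|$. Markov's inequality for polynomials gives $|Q^{(j)}|\le(L^2/T)^jM$ on $[-T,T]$. Since $L^2\delta/T=L^{-5}$,
$$|Q(t+y)-Q(t)|\le(e^{L^{-5}}-1)M\le2M/L^5\qquad(|t|\le T,\ |y|\le\delta).$$
Taking $y=\eta'$ and averaging gives $M\le2b+2M/L^5$. Hence $M\le3b$, and (8) follows.

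*Step 3: application.* Let $\psi$ be certified, and put $\Psi(t)=E\psi(\epsilon+\kappa+t)$ and $S(t)=E\psi(\epsilon+\kappa+t)^2$. By (5), (6) and (7), for $|t|\le T$,
$$|E\Psi(t+\eta')-t-E\eta'|\le CL^4\omega,\qquad ES(t+\eta')\le CLN\omega^2.$$
Also $T^L\|\Psi^{(L)}\|_\infty\le\Lambda$ and $T^L\|S^{(L)}\|_\infty\le2^L\Lambda^2$. Since $\Lambda\le N\omega$ and $4^L/L!$ is negligible, Step 2 applies to both $\Psi(t)-t$ and $S(t)$.

This proves the first two assertions, with $a=\Psi(0)$. It also gives $S(t)=E\psi(\widehat\epsilon)^2+O(N\omega^2/L^4)$ for $|t|\le\delta$. On that range, $\Psi(t)^2\le C(\delta+L^4\omega)^2\le N\omega^2/L^4$. The first bound in (7) now gives the last assertion. ∎

### A.3 Proof of Theorem 3

*Step 1: expansion of (4).* Suppose the fit is $\omega$-accurate and $\psi$ is certified at level $\omega$. Condition on the covariates of a fresh subsample of size at least $n$. By (6), all $|\eta_i|\le\delta$ with high probability. Lemma 2 then gives
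$$Y_i^*=\mathbf x_i^{\mathrm T}\boldsymbol\beta_0+g_0(Z_i)+a-\kappa+O(\omega/L)+\xi_i,\tag{9}$$
where the $\xi_i$ are conditionally independent and centered, $|\xi_i|\le2\Lambda$ and $\operatorname{var}\xi_i\le CLN\omega^2$.

The braces in (4) equal $Y_i^*-\mathbf x_i^{\mathrm T}\bar{\boldsymbol\beta}$. The weights annihilate constants, and $g_0$ is within $CJ^{-\alpha}\le C\omega/L$ of $\mathcal P_J$. The imbalance allowed by (3) contributes at most
$$L^2\sqrt{\ell/N}\,\|\boldsymbol\Delta\|_1\le2L^4\omega q\ell/\sqrt N\le\omega/L.$$
Using Lemma 1, we obtain, uniformly in $j$,
$$\widehat\beta_j-\beta_{0,j}=|\mathcal I|^{-1}\sum_iu_{ij}\xi_i+O(\omega/L).\tag{10}$$

*Step 2: induction.* The zero fit is $N^2$-accurate by (C1), (C3) and (C5). Consider a round that starts from an $\omega$-accurate fit. Bernstein's inequality in (10) gives
$$\max_j|\widehat\beta_j-\beta_{0,j}|\le C\big(\sqrt{LN\omega^2\ell/n}+L\Lambda\ell/n+\omega/L\big)\le CL^{3/2}\omega\sqrt\ell.$$
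Keeping the $q$ largest entries at most doubles this error, because a nonzero coefficient can be dropped only if a zero coefficient is kept. So $\boldsymbol\Delta'=\boldsymbol\beta_0-\bar{\boldsymbol\beta}'$ meets the bound required at level $\omega/2$, and $\|\boldsymbol\Delta'\|_2\le\delta/L$.

By (9), the response in the third step of the round is
$$\{g_0(Z_i)+\mathbf m(Z_i)^{\mathrm T}\boldsymbol\Delta'+a-\kappa\}+\widetilde{\mathbf x}_i^{\mathrm T}\boldsymbol\Delta'+O(\omega/L)+\xi_i.$$
By (G), least squares on $\mathcal P_d$ is bounded in supremum norm and reproduces $\mathcal P_d$. We bound the contributions in turn.

- By (C1), (C3) and $d\ge q$, the function in braces is within $C(d^{-\alpha}+\|\boldsymbol\Delta'\|_2)=o(\delta)$ of $\mathcal P_d$.
- With high probability, $\max_i|\widetilde{\mathbf x}_i^{\mathrm T}\boldsymbol\Delta'|\le C\sqrt L\,\delta/L=o(\delta)$.
- By Bernstein's inequality for each monomial in each cell, the fit to the $\xi_i$ is at most $C(\sqrt{L^2N\omega^2d/n}+L\Lambda d/n)\le CL^2\omega\sqrt d=o(\delta)$.

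Thus the new function $r'$ is uniformly within $o(\delta)$ of $\kappa-a$. Halving $\omega$ at most halves $\delta$, so the new fit is $\omega/2$-accurate. A union bound over the $O(L)$ rounds proves the first assertion. Each round changes $\kappa$ by at most $|a|+\delta\le N^3$, so $|\kappa|\le N^4$ throughout.

*Step 3: a sufficient condition for certification.* Suppose the fit is $\omega$-accurate. Let $\psi\in\mathcal F(\omega)$ have center $|\mu|\le N$ and satisfy
$$E\psi(\epsilon+t)=t+O(\omega),\qquad S_\psi(t):=E\psi(\epsilon+t)^2=O(N\omega^2)\qquad(|t|\le2T).\tag{11}$$
By (6) and (7), the two suprema in (5) for $\psi(\cdot-\kappa)$ are $O(L^3\omega)$ and $O(N\omega^2)$. So $\psi(\cdot-\kappa)$ is certified. Moreover,
$$\mathbb P_n\psi(\widehat\epsilon-\kappa)^2=ES_\psi(\eta')+o(N\omega^2).\tag{12}$$

To construct such scores, let $K_h$ be the convolution of $L+1$ uniform densities on $[-h,h]$. For bounded $\psi_0$, we have $\psi_0*K_h\in C^L$ and $\|(\psi_0*K_h)^{(j)}\|_\infty\le\|\psi_0\|_\infty h^{-j}$ for $j\le L$. Fix $\chi\in C_c^\infty(-2,2)$ with $\chi(y)=y$ on $[-1,1]$, and put $\chi_w(y)=w\chi(y/w)$.

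*Step 4: scores for an arbitrary $F$.* Fix $\varepsilon>0$ and let $\omega\ge\varepsilon N^{-1/2}$. Since $\alpha>1/2$, we have $d=O(\sqrt N/L^{20})$. Take $w=C_1\sqrt N\omega$, $h=wL^{-3/2}$ and $\psi_1=\chi_w*K_h$. If $C_1$ is large, depending on $\varepsilon$ and $F$, then $E\psi_1'(\epsilon)\ge1/2$. Set
$$\psi=\{\psi_1-E\psi_1(\epsilon)\}/E\psi_1'(\epsilon).\tag{13}$$
Then $\|\psi\|_\infty\le Cw$ and $\|\psi''\|_\infty\le C/w$. Since $w=o(\Lambda)$, $T=o(h)$ and $w=o(L^2h)$, we have $\psi\in\mathcal F(\omega)$. For $|t|\le2T$, Taylor's theorem gives
$$|E\psi(\epsilon+t)-t|\le CT^2/w\le CL^{20}\omega d/\sqrt N=O(\omega).$$
So (11) holds at all these levels. Since $\omega_{\min}=o(N^{-1/2})$, it follows that $\omega_*=o_p(N^{-1/2})$.

*Step 5: scores at an edge.* After translation and reflection, take the edge to be a left endpoint at zero. We solve $E\psi_0(\epsilon+t)=\chi_w(t)$ locally. This is a one-sided analogue of a deconvolution kernel (Stefanski and Carroll, 1990). For small $y\ge0$, put
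$$H(y)=\int_0^yf(v)(y-v)^{1-\gamma}\,dv=y\int_0^1v^{\gamma-1}(1-v)^{1-\gamma}A(yv)\,dv.$$
Then $H\in C^2$, $H(0)=0$ and $H'(0)>0$. Let $\nu$ be the signed measure with mass $H'(0)$ at zero and density $H''$ on $(0,4w]$. For small $w$, a Neumann series gives a convolution inverse $\nu^{-1}$ on $[0,\infty)$ with total variation at most $2/H'(0)$. Define
$$\psi_0(y)=1(y\ge-2w)\int\!\!\int_0^\infty\chi_w''(y+v+v')\,v^{1-\gamma}\,dv\,\nu^{-1}(dv').$$
This function is supported in $[-2w,2w]$ and is bounded by $Cw^{1-\gamma}$. For $t\ge-2w$, Fubini's theorem and two integrations by parts give
$$E\psi_0(\epsilon+t)=\int\!\!\int_0^{4w}\chi_w''(t+v+v')H(v)\,dv\,\nu^{-1}(dv')=\int\chi_w(t+v)\,(\nu*\nu^{-1})(dv)=\chi_w(t).$$

Take $h=w/(2L+2)$ and $\psi=\psi_0*K_h$. The kernel is symmetric and supported in $[-w/2,w/2]$. We obtain
$$E\psi(\epsilon+t)=t,\qquad S_\psi(t)\asymp w^{2-\gamma}\qquad(|t|\le w/2).\tag{14}$$
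The upper bound on $S_\psi$ follows from $\operatorname{pr}(\epsilon\le3w)\le Cw^\gamma$. For the lower bound, Cauchy–Schwarz gives $(w/2)^2\le S_\psi(w/2)\operatorname{pr}(\epsilon\le2w)$. Also, because $\gamma\ge1$, we have $f(y-w/2)\le Cf(y-t)$ on the support of $\psi$. Hence $S_\psi(w/2)\le CS_\psi(t)$.

Now let $L^{12}\rho_N\le\omega\le N^{-1/2}$, and choose $w=c_1(N\omega^2)^{1/(2-\gamma)}$ with $c_1$ small. Since $\rho_N\ge N^{-(\alpha+1/2)/(\alpha\gamma+1)}$, we have $d\le d_*$. Moreover,
$$w^2/\omega^2\asymp Nw^\gamma\asymp d_*(\omega/\rho_N)^{2\gamma/(2-\gamma)}\ge L^{24}d.$$
It follows that $w\ge cL^2T$, so $T=o(h)$. It also follows that $w^{1-\gamma}\asymp N\omega^2/w=o(\Lambda)$. Thus $\psi\in\mathcal F(\omega)$, and (14) implies (11).

Step 4 covers the levels above $N^{-1/2}$. Finally, $\alpha^2\gamma>1/2$ is equivalent to $\alpha>(\alpha+1/2)/(\alpha\gamma+1)$, which gives $\omega_{\min}=o(\rho_N)$. With probability tending to one, the iteration therefore passes every level at or above $L^{12}\rho_N$. ∎

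### A.4 Proof of Theorem 4

(i) Work on $\mathcal E$ and on the events of Lemmas 1 and 2 and Theorem 3. The fit is $\widehat\omega$-accurate, so (10) holds on the main sample with $\omega=\widehat\omega$, with high probability. By Lemma 1, $\widehat\sigma_k\asymp\widehat\omega$. The remainder in (10) is therefore $O(\widehat\sigma_k/L)$.

Condition on the batches and the main-sample covariates. By Lemma 2, the leading term has variance $\widehat\sigma_k^2\{1+O(1/L)\}$. Its summands are independent, centered and bounded by $2L\Lambda/N_1=O(\widehat\sigma_k/L^3)$. The Berry–Esseen theorem proves (i). None of the constants depends on $F$.

(ii) Fix $\varepsilon>0$. Choose $\psi_0\in C_c^\infty$ with $E\psi_0'(\epsilon)=1$ and $v:=\operatorname{var}\psi_0(\epsilon)\le1/I(F)+\varepsilon$. We have $v>0$. Otherwise $\psi_0$ would be constant on the support of $F$, which has no isolated points, and $\psi_0'$ would vanish there.

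Apply (13) to $\psi_1=\psi_0*K_h$ with $h=L^{-3/2}$. As in Step 4 of A.3, the resulting $\psi$ lies in $\mathcal F(\omega)$ and satisfies (11) at every level $\omega\asymp N^{-1/2}$. Also $S_\psi(t)\to v$ uniformly for $|t|\le2T$.

Since $\omega_*=o_p(N^{-1/2})$, the fit is accurate at these levels with probability tending to one. By (12), $N\omega\{\psi(\cdot-\kappa)\}^2\to v$ in probability. The event (7) covers all levels at once, so $\psi(\cdot-\kappa)$ is certified at its own level and is a candidate. Hence $\operatorname{pr}(\mathcal E)\to1$ and $N\widehat\omega^2\le v+o_p(1)$. Lemma 1, $N_1/N\to1$ and the arbitrariness of $\varepsilon$ give the variance bound. Normality follows from (i).

(iii) Use the score of Step 5 of A.3 constructed for $\omega_0=L^{25/2}\rho_N$. The relations $T=o(h)$ and $w^{1-\gamma}=o(\Lambda)$ persist when the level changes by a bounded factor. So this score lies in $\mathcal F(\omega)$ and satisfies (11) for all $\omega\asymp\omega_0$.

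By (12) and (14), its translate by $\kappa$ has level of order $\omega_0$. By Theorem 3, this exceeds $\omega_*$ with probability tending to one. The translate is then a candidate, and $\widehat\sigma_k\le C\widehat\omega\le C'\omega_0\le L^{13}\rho_N$. ∎

### A.5 Proof of Theorem 6

*Step 1: $F$ is a mixture of regular laws.* Choose smooth functions whose squares sum to one inside the support of $F$. One of them vanishes near the finite endpoints and has bounded derivative. The others form the usual dyadic partition at each endpoint: $\phi_l$ lives at distance of order $2^{-l}$ from it, with $|\phi_l'|\le C2^l$ and $\int\phi_l^2\asymp2^{-l}$.

The component $\phi_l^2f$ has mass $\pi_l\asymp2^{-l\gamma}$. After normalization, its Fisher information is $4\int\{(\phi_l\sqrt f)'\}^2/\pi_l\le C4^l$. The interior component has finite information by (C6).

Reveal the component from which each $\epsilon_i$ is drawn, and let $I_i$ be its information. Then, for $t>0$,
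$$\operatorname{pr}(I_i\ge t^{-2})\le Ct^\gamma,\qquad E\min(I_i,t^{-2})\le Ct^{\gamma-2}.\tag{15}$$

*Step 2: comparison of two mixtures.* This step is a two-point form of the van Trees argument (Gill and Levit, 1995). Put $D_i=X_{ik}$ and consider
$$Y_i=\theta D_i+\sum_j\lambda_jW_{ij}+\epsilon_i,$$
where the $W_{ij}$ are functions of the covariates. Give the $\lambda_j$ independent prior densities $a_j^{-1}\cos^2\{\pi\lambda/(2a_j)\}$ on $[-a_j,a_j]$. These have information $\pi^2/a_j^2$. Let $P_\theta$ be the marginal law of the data and labels.

Let $\mathbf b$ be any finitely supported vector that depends on the covariates and labels. Given these, the responses are a fixed function of the independent variables $\lambda_j+\theta b_j$ and $\epsilon_i+\theta(D_i-\sum_jb_jW_{ij})$. Shifting a law of information $I$ by $y$ gives squared Hellinger distance at most $y^2I/4$, and squared Hellinger distance is subadditive over products. So the conditional total variation distance between $P_\theta$ and $P_0$ is at most $|\theta|\sqrt{\mathcal J}/2$, where
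$$\mathcal J=\sum_iI_i\Big(D_i-\sum_jb_jW_{ij}\Big)^2+\pi^2\sum_jb_j^2/a_j^2.$$
We will choose $\mathbf b$ so that $\mathcal J$, restricted to an event of probability tending to one, has expectation at most $C\underline\rho_N^{-2}$.

*Step 3: the case $q\ge N^{1/(\alpha\gamma+1)}$.* Set $g_0=0$, let the $W_{ij}$ be $q-1$ other coordinates of $\mathbf x_i$, and take $a_j=1$. Put $t=(c_2q/N)^{1/\gamma}$ and $\mathcal S=\{i:I_i\ge t^{-2}\}$. For small $c_2$, (15) gives $|\mathcal S|\le q/3$ with probability tending to one.

On this event, let $\mathbf b$ be the minimum norm solution of $\sum_jb_jW_{ij}=D_i$ for $i\in\mathcal S$. Given the labels, the inverse Wishart mean gives $E\|\mathbf b\|_2^2=|\mathcal S|/(q-2-|\mathcal S|)\le1$. The rows outside $\mathcal S$ are independent of $\mathbf b$. By (15), the restricted expectation of $\mathcal J$ is at most $\pi^2+CNt^{\gamma-2}\le C'\underline\rho_N^{-2}$.

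*Step 4: the case $q<N^{1/(\alpha\gamma+1)}$.* Set $\boldsymbol\beta_0=\theta\mathbf e_k$. Choose $l_0$ with $2^{l_0}\asymp N^{1/(\alpha\gamma+1)}$, and put $t_l=2^{-l\alpha}$. Fix a smooth $\varphi$ with values in $[0,1]$, equal to one on $[0,1]$ and supported in $[-1,2]$. Use the prior
$$g_0(z)=\sum_{l\ge l_0}\sum_{j=0}^{2^l}\lambda_{lj}\varphi(2^lz-j),\qquad a_{lj}=a_l=c_3t_l(l-l_0+1)^{-2}.$$
The $l$th layer has Hölder norm at most $Ca_l/t_l$. So (C1) holds surely if $c_3$ is small.

Let $\mathcal S_l=\{i:I_i\ge t_l^{-2}\}$, a decreasing family of sets. Call $i\in\mathcal S_l$ *isolated at $l$* if no other member of $\mathcal S_l$ has its $Z$ value within $4\cdot2^{-l}$ of $Z_i$. If $i$ is isolated at some $l\ge l_0$, let $l(i)$ be the first such $l$ and call $i$ *fitted*. For each fitted $i$, set the entry of $\mathbf b$ with index $(l(i),\lfloor2^{l(i)}Z_i\rfloor)$ equal to $D_i$. All other entries are zero.

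If $i$ and $i'$ are distinct fitted points with $l(i)\le l(i')$, then $i'\in\mathcal S_{l(i)}$. Their bumps therefore have disjoint supports. So the residual $D_i-\sum_jb_jW_{ij}$ vanishes at fitted points. At other points its second moment, given the labels and the $Z$ values, is at most two.

By (15), the points outside $\mathcal S_{l_0}$ and those fitted at $l_0$ contribute at most $CNt_{l_0}^{\gamma-2}$ to $E\mathcal J$. Every other point is either fitted at some $l+1>l_0$, or is unfitted and lies in $\mathcal S_l\setminus\mathcal S_{l+1}$ for some $l\ge l_0$. In both cases it is a non-isolated member of $\mathcal S_l$, and its expected contribution is at most $Ca_{l+1}^{-2}$. The expected number of non-isolated members of $\mathcal S_l$ is at most $CN^2t_l^{2\gamma}2^{-l}$. Hence
$$E\mathcal J\le CNt_{l_0}^{\gamma-2}+C\sum_{l\ge l_0}N^2t_l^{2\gamma-2}2^{-l}(l-l_0+2)^4\le C'Nt_{l_0}^{\gamma-2}\le C''\underline\rho_N^{-2}.$$
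Here we used $\gamma\ge1$ and $Nt_{l_0}^\gamma\asymp2^{l_0}$.

*Step 5: conclusion.* Take $\theta=2c\underline\rho_N$ with $c$ small. In both cases, the total variation distance between $P_\theta$ and $P_0$ is eventually at most $\varepsilon$. The two-point testing bound gives the first assertion. Under $P_0$, an interval with the stated coverage contains both $0$ and $\theta$ with probability at least $1-2\tau-\varepsilon$. This gives the second. ∎

### A.6 Proof of Theorem 7

We use two results of Chernozhukov et al. (2017, Proposition 2.1 and Lemma A.1). First, consider $N_1$ independent centered vectors in $\mathbb R^s$ whose entries are bounded by $B\ge1$ and whose average coordinate variances lie in $[1/2,2]$. Their normalized sum and its Gaussian counterpart assign probabilities to rectangles that differ by at most $C\{B^2\log^7(sN_1)/N_1\}^{1/6}$. Second, the maximum of $s\ge2$ jointly Gaussian standard normal variables falls in an interval of length $y$ with probability at most $Cy\sqrt{\log s}$.

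Condition as in A.4(i). By A.4(ii), $\widehat\omega\le CN^{-1/2}$ with probability tending to one, and then $d\ge cN^{1/(2\alpha+1)}$. Apply the first result to the vectors with entries
$$\pm\frac{\sqrt{N_1}\,u_{ik}\xi_i}{\sqrt N\,\widehat\omega\,\|\mathbf u_k\|_2},\qquad k\in\mathcal G.$$
We may take $B=C\sqrt{N/d}$, so the approximation error tends to zero.

By Lemma 2, $\operatorname{var}\xi_i=N\widehat\omega^2\{1+O(L^{-4})\}$. Construct the Gaussian counterpart with the same multipliers $\zeta_i$ as the bootstrap vector. Their coordinates then differ by Gaussian variables of standard deviation $O(L^{-4})$, so the maxima differ by $o_p(1/L)$. The standardized remainder in (10) is $O(1/L)$. By the second result, these errors change the distribution function by $O(L^{-1/2})+o(1)$. The bootstrap maximum has a continuous distribution, which completes the proof. ∎

## References

S. Athey, G. W. Imbens and S. Wager. Approximate residual balancing: debiased inference of average treatment effects in high dimensions. *J. R. Stat. Soc. B*, 80:597–623, 2018.

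P. J. Bickel. On adaptive estimation. *Ann. Statist.*, 10:647–671, 1982.

S. Bonhomme, K. Jochmans and M. Weidner. A Neyman-orthogonalization approach to the incidental parameter problem in likelihood models. arXiv:2412.10304, 2024.

L. Cai, X. Guo, H. Lian and L. Zhu. Statistical inference for high-dimensional convoluted rank regression. *J. Amer. Statist. Assoc.*, 2025.

T. T. Cai and Z. Guo. Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. *Ann. Statist.*, 45:615–646, 2017.

V. Chernozhukov, D. Chetverikov and K. Kato. Central limit theorems and bootstrap in high dimensions. *Ann. Probab.*, 45:2309–2352, 2017.

V. Chernozhukov and H. Hong. Likelihood estimation and inference in a class of nonregular econometric models. *Econometrica*, 72:1445–1480, 2004.

J. Cuzick. Efficient estimates in semiparametric additive regression models with unknown error distribution. *Ann. Statist.*, 20:1129–1136, 1992.

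R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1:59–79, 1995.

S. Gupta, J. C. H. Lee, E. Price and P. Valiant. Finite-sample maximum likelihood estimation of location. In *NeurIPS*, 2022.

P. J. Huber. *Robust Statistics*. Wiley, 1981.

A. Javanmard and A. Montanari. Confidence intervals and hypothesis testing for high-dimensional regression. *J. Mach. Learn. Res.*, 15:2869–2909, 2014.

M. Jirak, A. Meister and M. Reiß. Adaptive function estimation in nonparametric regression with one-sided errors. *Ann. Statist.*, 42:1970–2002, 2014.

Y.-C. Kao, M. Xu and C.-H. Zhang. Choosing the $p$ in $L_p$ loss: adaptive rates for symmetric mean estimation. In *COLT*, 2024.

L. Mackey, V. Syrgkanis and I. Zadik. Orthogonal machine learning: power and limitations. In *ICML*, 2018.

H.-S. Oh, D. W. Nychka and T. C. M. Lee. The role of pseudo data for robust smoothing with application to wavelet regression. *Biometrika*, 94:893–904, 2007.

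M. Reiß and L. Selk. Efficient estimation of functionals in nonparametric boundary models. *Bernoulli*, 23:1022–1055, 2017.

R. L. Smith. Nonregular regression. *Biometrika*, 81:173–183, 1994.

L. A. Stefanski and R. J. Carroll. Deconvoluting kernel density estimators. *Statistics*, 21:169–184, 1990.

S. van de Geer, P. Bühlmann, Y. Ritov and R. Dezeure. On asymptotically optimal confidence regions and tests for high-dimensional models. *Ann. Statist.*, 42:1166–1202, 2014.

L. Voltarelli and R. I. Oliveira. Debiasing the Lasso under weaker tail assumptions. arXiv:2608.04800, 2026.

S. Yang, D. Zhao and R. Li. Statistical inference for high-dimensional partially linear models via debiased rank Lasso. *J. Mach. Learn. Res.*, 27:1–75, 2026.

Y. Yi and M. Neykov. Non-asymptotic bounds for the $\ell_\infty$ estimator in linear regression with uniform noise. *Bernoulli*, 30, 2024.

C.-H. Zhang and S. S. Zhang. Confidence intervals for low dimensional parameters in high dimensional linear models. *J. R. Stat. Soc. B*, 76:217–242, 2014.

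T. Zhao, M. Kolar and H. Liu. A general framework for robust testing and confidence regions in high-dimensional quantile regression. arXiv:1412.8724, 2014.

Y. Zhu, Z. Yu and G. Cheng. High dimensional inference in partially linear models. In *AISTATS*, pages 2760–2769, 2019.
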